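\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\Win}{\textsc{Win}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\NOR}{\mathrm{NOR}}

\begin{document}

\title{One Nim Heap Weakens, and Two Destroy, the Quantum Query Advantage in Multiplayer Subtraction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
A Subtraction game with $n$ stones, given by queries to its matrix of legal moves, is known to be solvable with $\tilde O(n^{3/2})$ quantum queries, against $\Theta(n^2)$ classical ones. This holds also for $k\ge3$ players, ranked by how recently they moved. We ask what remains of this advantage when ordinary Nim heaps of known sizes are played alongside the game.

With two players nothing is lost. With any fixed $k\ge3$, and heap sizes chosen in the worst way, there are two new regimes. Next to one Nim heap, $\Omega(n^{7/4-\varepsilon})$ quantum queries are necessary for every $\varepsilon>0$, while $\tilde O(n^{2-\eta})$ suffice for some $\eta=\eta(k)>0$. For three players our upper bound is $\tilde O(n^{11/6})$. The exponent $7/4$ is exact for games with at most $n^{3/2}$ legal moves; in general a gap remains. Next to two Nim heaps, or to one more Subtraction game, the quantum query complexity is $\Theta(n^2)$.
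\end{abstract}

\section{Introduction}

\emph{Subtraction games} are one-heap games in which an arbitrary binary matrix says which moves are legal. They serve as a test case for quantum dynamic programming. The two-player game with $n$ stones can be solved with $O(n^{3/2}\log n)$ quantum queries to the matrix, while classical algorithms need $\Omega(n^2)$ \cite{kks2019}. The quantum complexity was recently shown to be $\Theta(n^{3/2})$ \cite[Section 10.33.19]{s2026}, and an exact algorithm is known for a restricted class \cite{hyzl2020}. Kravchenko, Khadiev, Serov and Kapralov \cite{kksk2020} extend the bounds of \cite{kks2019} to $k$ players. Their results suggest that the number of players is irrelevant to the quantum advantage.

A combinatorial game, however, is usually studied as a part of a \emph{sum}, where each turn is made in one component of the player's choice. The simplest thing to add is a Nim heap. For two players this costs almost nothing: by the Sprague--Grundy theorem \cite{s1935,g1939} one number describes a game in all sums, and $\tilde O(n^{3/2})$ queries find that number. For more players, the payoffs of \cite{kksk2020} are those of Li \cite{l1978}, who solved Nim under this rule. Three-player sums were studied further in \cite{nss2021}, and under another convention in \cite{p2000}. We know of no work on the query complexity of such sums.

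Here we ask whether the quantum advantage survives when Nim heaps are added to a multiplayer Subtraction game. The heaps are known to the algorithm, so they add nothing to the input. Nevertheless the answer depends on how many there are. For fixed $k$ and the worst heap sizes, the quantum query complexity is as follows; classically every entry is $\Theta(n^2)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Nim heaps~ & ~$k=2$~ & $k\ge3$\\ \hline
none & ~$\Theta(n^{3/2})$ \cite{s2026}~ & $O(n^{3/2}\log n)$ \cite{kksk2020}\\
one & $\tilde\Theta(n^{3/2})$ & ~$\Omega(n^{7/4-\varepsilon})$ and $\tilde O(n^{2-\eta})$ (Theorems \ref{th:lower}, \ref{th:upper})\\
two or more~ & $\tilde\Theta(n^{3/2})$ & $\Theta(n^2)$ (Theorem \ref{th:two})
\end{tabular}
\end{center}
Here $\varepsilon>0$ is arbitrary and $\eta=1/(2\cdot3^{\lceil\log_2(k-1)\rceil})$, so $2-\eta=11/6$ for three players. We do not determine the exact exponent for one heap, except for games with at most $n^{3/2}$ legal moves, where it is $7/4$.

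The closest work on the technical side is that of Childs, Kimmel and Kothari \cite{ckk2012}. They evaluate any formula with $N$ inputs and $G$ gates with $O(N^{1/2}G^{1/4})$ queries. For CNFs with $N$ clauses they prove a lower bound $\tilde\Omega(N^{5/9})$ and leave the gap to $N^{3/4}$ open. Our one-heap lower bound needs the exponent $3/4$, and we obtain it, up to an arbitrarily small loss, from the sum-of-squares construction of Grigoriev \cite{g2001} and Schoenebeck \cite{s2008}. Our algorithm is related to Boolean matrix product verification, for which Gilani, Le~Gall and Zhou \cite{glz2026} recently improved both bounds. Verification asks for one bit about a product of two matrices. A game asks a question about every row of a product of $k-1$ matrices, and each question depends on the earlier answers.

Section \ref{sec:defs} fixes the definitions and describes the gadgets used in all lower bounds. Section \ref{sec:one} gives the lower bounds and the algorithm for one Nim heap. Section \ref{sec:two} deals with two heaps.

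\section{Definitions}\label{sec:defs}

\subsection{Subtraction Games and Sums}

A \emph{Subtraction game} has positions $0,\ldots,n$ and starts at $n$. It is given by bits $\Gamma_{ji}$, $0\le i<j\le n$, where $\Gamma_{ji}=1$ allows the move from $j$ to $i$. We will build games by adding positions one at a time, each with moves to older positions only. If at most $n+1$ positions are created, we pad with isolated ones so that the last created position is $n$.

A \emph{side game} $H$ is a finite directed acyclic graph on a set $Y$, with a starting position. The sum $\Gamma+H$ has positions $(j,y)$, and a move changes one of the two coordinates by a legal move of its game. A \emph{Nim heap} of size $m$ has positions $0,\ldots,m$ and allows every decreasing move. Several Nim heaps together also form a side game.

Throughout, the number of players $k\ge2$ is fixed, hidden constants may depend on it, and
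$$r=k-1.$$

\subsection{Winning Function}

The players move in cyclic order. A player who cannot move gets $0$, the one who moved last gets $k-1$, the one before gets $k-2$, and so on. As in \cite{l1978,kksk2020}, the payoff of the player to move at a position $x$ of the sum is
$$
\Win(x)=\begin{cases}0&\text{if $x$ has no moves,}\\
\displaystyle\max_{x\to x'}\big((\Win(x')-1)\bmod k\big)&\text{otherwise.}\end{cases}
$$
To \emph{solve} $\Gamma+H$ is to compute $\Win$ at its starting position. We call $x$ \emph{losing} if $\Win(x)=0$, and write $d(x)\ge0$ for the least number of moves from $x$ to a losing position. The following reformulation goes back in substance to Li \cite{l1978}.

\begin{lemma}\label{lem:dist}
A position $x$ is losing iff no losing position can be reached from it in at least $1$ and at most $r$ moves. Moreover, $d(x)\le r$ and $\Win(x)=(-d(x))\bmod k$.
\end{lemma}
\begin{proof}
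Use induction; positions without moves are clear. Otherwise let $e=1+\min_{x\to x'}d(x')\le k$, the least positive number of moves to a losing position. Since $(\Win(x')-1)\bmod k=k-1-d(x')$, we have $\Win(x)=k-e$. If $e=k$ then $x$ is losing, and if $e\le r$ then $d(x)=e$. \qed
\end{proof}

\subsection{Properties of Sums}

In this subsection $k\ge3$, so $r\ge2$. We write $y'<y$ if $y'\ne y$ is reachable from $y$ in $H$, and $\min X$ for the set of minimal elements of $X\subseteq Y$. We call $H$ \emph{shallow} if each $y'<y$ is reachable from $y$ in at most two moves. One Nim heap and two Nim heaps are both shallow.

For a position $u$ of $\Gamma$ put
$$P(u)=\{y: d(u,y)=0\},\qquad \bar P(u)=\{y: d(u,y)\le1\}.$$
These sets do not change when newer positions are added. Suppose that we have fixed an \emph{anchor}, that is, a position $c$ with $\bar P(c)=Y$. We use two gadgets.
\begin{itemize}
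\item A \emph{collector} of a set $U$ of positions is a new position whose moves lead to the elements of $U\cup\{c\}$.
\item Let $O$ be a set of positions that includes at least one collector. A \emph{gate} over $O$ is a new path $v_r\to v_{r-1}\to\cdots\to v_2$, with moves from $v_2$ to all elements of $O$. We identify the gate with its first position $v=v_r$.
\end{itemize}

\begin{lemma}\label{lem:gate}
Let $H$ be shallow.
\begin{enumerate}
\item A collector $o$ of $U$ has $P(o)=\emptyset$ and $\bar P(o)=P(c)\cup\bigcup_{u\in U}P(u)$.
\item A gate $v$ over $O$ has $P(v)=\min\big(Y\setminus\bigcup_{o\in O}\bar P(o)\big)$.
\item If $O$ consists of collectors only, then $\bar P(v)$ consists of $P(v)$ and of all $y$ that have a move into $P(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
From $(o,y)$ one can move to $(c,y)$ and so reach a losing position in one or two moves. Hence $P(o)=\emptyset$ by Lemma \ref{lem:dist}. A losing option of $(o,y)$ must then be $(u,y)$ with $u\in U\cup\{c\}$, which proves the first claim.

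For $2\le i<r$, a play from $(v_i,y)$ through a collector reaches a losing position in at most $i+1\le r$ moves, so $P(v_i)=\emptyset$. Now consider a play of at most $r$ moves from $(v,y)$ to a losing position. Either it stays at $v$, or it spends $r-1$ moves on reaching $O$ and has at most one other move. A play of the second kind exists iff $y\in X:=\bigcup_{o\in O}\bar P(o)$. As $H$ is shallow, it follows that $y\in P(v)$ iff $y\notin X$ and no $y'<y$ lies in $P(v)$. This means $P(v)=\min(Y\setminus X)$.

In the third claim every option $u$ of $v$ in $\Gamma$ has $P(u)=\emptyset$, so only a move in $H$ can lead from $(v,y)$ to a losing position. \qed
\end{proof}

\subsection{Computational Model}

We work in the usual quantum query model, with an oracle for the bits $\Gamma_{ji}$. The side game is known to the algorithm. Only queries are counted, and $Q(f)$ denotes the query complexity of $f$ with error at most $1/3$. The notation $\tilde O$ hides powers of $\log n$. We use the following known facts.
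\begin{description}
\item[(F1)] An AND--OR formula with $S$ leaves, in which variables may repeat, can be evaluated with $O(\sqrt S)$ queries \cite{r2011}.
\item[(F2)] For Boolean-valued, possibly partial, functions $f$ and $g$, with the copies of $g$ on disjoint variables, $Q(f\circ g)=\Omega(Q(f)Q(g))$ \cite{hls2007,lmrss2011}.
\item[(F3)] The parity of $N$ bits requires $N/2$ queries for any error below $1/2$ \cite{bbcmw2001}.
\item[(F4)] Let a polynomial $\phi:\{0,1\}^G\to[0,1]$ satisfy $\phi(0)-\phi(x)\ge1/4$ for all $x$ of Hamming weight one. Then $\deg\phi=\Omega(\sqrt G)$ \cite{ns1994}.
\item[(F5)] A string of length $N$ with at most $K\ge1$ ones can be learned with $O(\sqrt{NK})$ queries \cite{bcwz1999}.
\end{description}

\section{Games with One Nim Heap}\label{sec:one}

In this section $H$ is a Nim heap of size $m$. For the lower bounds we assume $k\ge3$. As the anchor we take the position $0$ of $\Gamma$, for which $P(0)=\{0\}$ and $\bar P(0)=Y$. Lemma \ref{lem:gate} then takes a simple form. If $v$ is a gate over collectors of $U_1,U_2,\ldots$, and $U=\bigcup_i U_i$, then
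\begin{equation}\label{eq:mex}
P(v)=\min\Big(\{1,\ldots,m\}\setminus\bigcup_{u\in U}P(u)\Big).
\end{equation}

\subsection{Classical Query Complexity}

The classical complexity is $\Theta(n^2)$, as it is without the heap \cite{kksk2020}. To see this directly, let $m=1$ and create $N$ gates over the collector of $\emptyset$; each has $P=\{1\}$. Add $N$ collectors of unknown subsets of these gates, and a gate $v$ over all $N$ collectors. Then $(v,1)$ is losing iff all $N^2$ unknown bits are zero. The game has $O(N)$ positions, so randomized algorithms need $\Omega(n^2)$ queries.

\subsection{Quantum Query Complexity}

By \eqref{eq:mex}, a single gate can find the first violated clause of a CNF with $m-1$ clauses. We therefore need a hard CNF with few clauses. The proof below uses the pseudo-expectation of \cite{g2001,s2008}, together with the fact that the acceptance and rejection probabilities of a quantum algorithm are sums of squares (compare \cite{klw2015}).

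\begin{lemma}\label{lem:cnf}
For every $\varepsilon\in(0,1)$ and all large $N$ there is a CNF $F$ on $N$ variables, with at most $N^2$ clauses of $O(\log N)$ literals each, such that $Q(F)=\Omega(N^{1-\varepsilon})$.
\end{lemma}
\begin{proof}
Put $\delta=\lceil3/\varepsilon\rceil$, $w=\lceil4\log_2N\rceil$, $s=\lfloor N^{1-\varepsilon}\rfloor$ and $G=\lfloor N^2/w^{2\delta}\rfloor$.

\emph{The formula.} There is a linear code $C\subseteq\mathbb F_2^w$ with $|C|\le w^{2\delta}$ whose dual $C^\perp$ has minimum distance greater than $2\delta$. Indeed, take a space $\mathbb F_2^\rho$ with $w^{2\delta-1}<2^\rho\le2w^{2\delta-1}$. Choose $w$ columns in it greedily, none being a sum of fewer than $2\delta$ earlier ones, and let $C$ be the row space.

There are also tuples $S_1,\ldots,S_G\in[N]^w$ such that
\begin{equation}\label{eq:expand}
\text{any $u\le s$ of the tuples contain at least $(w-\delta)u$ distinct indices.}
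\end{equation}
To see this, fill all slots independently and uniformly. For $u$ given tuples, the probability that at least $\delta u$ slots repeat an earlier slot is at most
$$\binom{wu}{\delta u}\Big(\frac{wu}N\Big)^{\delta u}\le\big(ew^2N^{-\varepsilon}\big)^{\delta u}.$$
As $G\,(ew^2N^{-\varepsilon})^\delta\le e^\delta/N$, the union bound gives a failure probability of at most $\sum_{u\ge1}(e^\delta/N)^u<1$.

Let $x_{S_g}\in\mathbb F_2^w$ list the bits of $x\in\mathbb F_2^N$ at the indices of $S_g$. Define $F(x)=1$ iff $x_{S_g}\notin C$ for every $g$. This is a CNF with one clause for each tuple and each codeword, so it has at most $N^2$ clauses. By \eqref{eq:expand} with $u=1$, a uniform $x$ satisfies
\begin{equation}\label{eq:null}
\Pr[F(x)=0]\le N^2\,2^{\delta-w}=o(1).
\end{equation}

\emph{Short combinations of parity checks.} For $\lambda=(\lambda_1,\ldots,\lambda_G)\in(C^\perp)^G$ put $\supp\,\lambda=\{g:\lambda_g\ne0\}$. Define $\pi(\lambda)\in\mathbb F_2^N$ by $\langle\pi(\lambda),x\rangle=\sum_g\langle\lambda_g,x_{S_g}\rangle$; the map $\pi$ is linear. Writing $|\cdot|$ also for Hamming weight, we claim that
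\begin{equation}\label{eq:weight}
|\supp\,\lambda|\le s\quad\Longrightarrow\quad|\pi(\lambda)|\ge|\supp\,\lambda|.
\end{equation}
Let $u=|\supp\,\lambda|$. By \eqref{eq:expand}, at most $2\delta u$ slots of these $u$ tuples hold an index that occurs in them more than once. But $\lambda$ is nonzero in at least $(2\delta+1)u$ slots. So at least $u$ coordinates of $\pi(\lambda)$ receive exactly one contribution.

\emph{A bounded polynomial.} Suppose that an algorithm computes $F$ with $T$ queries, where $1\le T\le s/4$. Its final state has the form $\sum_{|\alpha|\le T}(-1)^{\langle\alpha,x\rangle}\psi_\alpha$ for some vectors $\psi_\alpha$ \cite{bbcmw2001}. Let $\Pi$ be the accepting projector. The acceptance probability $p(x)$ has Fourier coefficients
$$\hat p(\beta)=\sum_{\alpha+\alpha'=\beta}\langle\Pi\psi_\alpha,\Pi\psi_{\alpha'}\rangle .$$
For $J\subseteq[G]$ define
$$V_J=\{\pi(\lambda):\supp\,\lambda\subseteq J,\ |\supp\,\lambda|\le2T\},\qquad \phi(J)=\sum_{\beta\in V_J}\hat p(\beta).$$
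By \eqref{eq:weight} and $4T\le s$, the map $\pi$ is injective on the $\lambda$ with $|\supp\,\lambda|\le2T$. Hence
$$\phi(J)=\sum_{|\supp\,\lambda|\le2T}\hat p(\pi(\lambda))\prod_{g\in\supp\,\lambda}[g\in J],$$
which is a polynomial of degree at most $2T$ in the indicator vector of $J$.

On vectors of weight at most $T$, the relation $\alpha+\alpha'\in V_J$ is an equivalence. Only transitivity needs a proof. If $\alpha+\alpha'=\pi(\lambda)$ and $\alpha'+\alpha''=\pi(\lambda')$ as in the definition of $V_J$, then $\lambda+\lambda'$ has support of size at most $4T\le s$. By \eqref{eq:weight} this size is in fact at most $|\alpha+\alpha''|\le2T$, so $\alpha+\alpha''\in V_J$. Summing over the equivalence classes $K$, we obtain
$$\phi(J)=\sum_K\Big\|\Pi\sum_{\alpha\in K}\psi_\alpha\Big\|^2\ge0.$$
The same argument applies to $1-p$ and $I-\Pi$. Since $0\in V_J$, it gives $1-\phi(J)\ge0$.

Finally, $\phi(\emptyset)=\mathbb E[p(x)]\ge2/3-o(1)$ by \eqref{eq:null}. The set $V_{\{g\}}$ is the annihilator of the subspace $\{x:x_{S_g}\in C\}$, on which $F=0$. Therefore $\phi(\{g\})=\mathbb E[p(x)\mid x_{S_g}\in C]\le1/3$ for every $g$. By (F4), $T=\Omega(\sqrt G)$. Thus $Q(F)=\Omega(\min\{s,\sqrt G\})=\Omega(N^{1-\varepsilon})$. \qed
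\end{proof}

In the next proof each variable is hidden in a block of bits, much as in \cite[Corollary 1]{ckk2012}. A single gate then evaluates a CNF with $2N^2$ inputs, at most $N^2$ clauses and complexity $\Omega(N^{3/2-\varepsilon})$, which nearly meets the upper bound of \cite{ckk2012}.

\begin{theorem}\label{th:lower}
Let $k\ge3$ and $\varepsilon>0$. For a suitable $m\le n$, solving the sum of $\Gamma$ and a Nim heap of size $m$ requires $\Omega(n^{7/4-\varepsilon})$ quantum queries. This holds even if $\Gamma$ is promised to have at most $n^{3/2}$ legal moves. Under this promise $O(n^{7/4})$ queries suffice.
\end{theorem}
\begin{proof}
The upper bound follows from (F5), by learning all of $\Gamma$. For the lower bound assume $\varepsilon<1$, put $N=\lfloor\sqrt n/\log_2n\rfloor$, and take $F$ from Lemma \ref{lem:cnf}. Number its clauses $1,\ldots,m-1$; this defines $m\le N^2+1$. We build the game in four steps, using \eqref{eq:mex} throughout.
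\begin{enumerate}
\item Create positions $Z_1,\ldots,Z_{m-1}$ with $P(Z_a)=\{a\}$. To obtain $Z_a$, split $\{1,\ldots,a-1\}$ into $O(\log m)$ dyadic intervals $I$. Take the gate over the collectors of the sets $\{Z_b:b\in I\}$ and the collector of $\emptyset$. Each collector is created once and then reused. This step takes $O(m)$ positions and $O(m\log m)$ moves.
\item For each of the $2N$ literals create $N$ collectors of the set
$$\{Z_a:\text{clause $a$ contains the literal}\}.$$
Thus each variable owns $2N$ collectors, half of them for each of its values. This step takes $O(N^3\log N)$ moves.
\item For $j=1,\ldots,N^2$ create a gate $u_j$ over a set that contains exactly one collector of each variable. These $N^3$ choices are the only unknown part of $\Gamma$. The choices made for $u_j$ define an assignment $x^{(j)}$. The set $P(u_j)$ consists of the first clause violated by $x^{(j)}$, or of $m$ if there is none. Hence $m\in P(u_j)$ iff $F(x^{(j)})=1$.
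\item Let a position $u$ represent the bit $[m\in P(u)]$, and create one collector $o$ of $\{Z_1,\ldots,Z_{m-1}\}$. The gate over $o$ and a collector of $\{u,u'\}$ represents the NOR of the bits of $u$ and $u'$. With $O(N^2)$ such gates, compute the parity of the bits of all $u_j$. The last gate is the starting position.
\end{enumerate}
The game has $O(N^2)$ positions and $O(N^3\log N)$ moves. For large $n$ these numbers are below $n$ and $n^{3/2}$ respectively.

Let $g$ be the partial function that receives $2N$ bits with exactly one $1$ and says which half contains it. The adversary method \cite{a2002}, with every $0$-input related to every $1$-input, gives $Q(g)=\Omega(\sqrt N)$. Each choice in step 3 is a separate block of $2N$ bits of $\Gamma$, and $(n,m)$ is losing iff $\mathrm{Parity}_{N^2}\circ F\circ g$ equals $1$ on these blocks. By (F2) and (F3) the complexity is
$$\Omega\big(N^2\cdot N^{1-\varepsilon}\cdot N^{1/2}\big)=\Omega\big(n^{7/4-\varepsilon}\big).$$
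\qed
\end{proof}

\subsection{Quantum Algorithm}

Now let $k\ge2$ and let $\Gamma$ be arbitrary. Put $V=\{0,\ldots,n\}$. For $s\ge0$ let $R^s$ be the Boolean $V\times V$ matrix with $R^s_{jl}=1$ iff $l$ is reachable from $j$ in at most $s$ moves of $\Gamma$. All matrix products below are Boolean, so $R^sR^{s'}=R^{s+s'}$.

For each $j$ there is at most one heap size $a$ such that $(j,a)$ is losing. We denote it by $z(j)$, and put $z(j)=\infty$ if there is none.

\begin{lemma}\label{lem:z}
Let $\mu\le j$ be the least nonnegative integer outside $\{z(l):l<j,\ R^r_{jl}=1\}$. If some $l<j$ has $R^{r-1}_{jl}=1$ and $z(l)\le\mu$, then $z(j)=\infty$. Otherwise $z(j)=\mu$.
\end{lemma}
\begin{proof}
The positions reachable from $(j,a)$ in $1$ to $r$ moves are of three kinds:
\begin{itemize}
\item $(j,b)$ with $b<a$;
\item $(l,a)$ with $l<j$ and $R^r_{jl}=1$;
\item $(l,b)$ with $l<j$, $R^{r-1}_{jl}=1$ and $b\le a$.
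\end{itemize}
By Lemma \ref{lem:dist}, $z(j)$ is the least $a$ for which no position of the last two kinds is losing. The second kind excludes every $a<\mu$ and does not exclude $\mu$. If the third kind excludes $\mu$, then it excludes every larger $a$ too. \qed
\end{proof}

Already for $k=3$, the test ``$\mu\ge a$'' is naturally a formula with $\Theta(n^2)$ leaves, and applying (F1) to it for every $j$ gains nothing. We therefore shorten all these formulas together before starting.

A \emph{description} of a Boolean matrix is an array of AND--OR formulas, known to the algorithm, whose leaves are bits of $\Gamma$ or constants. The values of the formulas on the actual input must be the entries of the matrix. The \emph{weight} of a description is its total number of leaves. The matrices $R^0$ and $R^1$ have descriptions of weight $(n+1)^2$.

Algorithm \ref{alg:shorten} is a deterministic procedure that reads some entries of two matrices $A,B$ and returns short formulas for the entries of $AB$. Its first rule resembles the formula pruning of \cite{ckk2012}, and its second rule is in the spirit of Kleitman and Winston \cite{kw1982}. In round $i$ we regard $E\subseteq V\times V$ as a bipartite graph. Its left vertex $j$ stands for the entry $A_{ji}$, and its right vertex $l$ for $B_{il}$. Ties are broken in a fixed order.

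\begin{algorithm}
\caption{$\textsc{Shorten}(A,B,t)$}\label{alg:shorten}
\begin{algorithmic}
\State $E\gets V\times V$; $\Lambda_{jl}\gets\emptyset$ for all $j,l$
\For{$i\in V$}
  \State mark all vertices as unread
  \While{one of the following rules applies, with priority to Rule 1}
    \State Rule 1: read an unread vertex with at least $t$ neighbours read as $1$
    \State Rule 2: read an unread vertex with at least $t^2$ unread neighbours
  \EndWhile
  \State delete from $E$ every edge with both ends read as $1$
  \State add $i$ to $\Lambda_{jl}$ for every remaining edge $(j,l)$ with no end read as $0$
\EndFor
\State \Return $1$ for each $(j,l)\notin E$, and $\bigvee_{i\in\Lambda_{jl}}A_{ji}\wedge B_{il}$ for each $(j,l)\in E$,
\Statex \hspace{3.6em} with the factors already read as $1$ omitted
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:shorten}
For every integer $t\ge1$, Algorithm \ref{alg:shorten} returns formulas whose values are the entries of $AB$. It reads each entry of $A$ and $B$ at most once and sees at most $3(n+1)^2/t$ ones. Each entry occurs at most $2t^2$ times in all the returned formulas together.
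\end{lemma}
\begin{proof}
A deleted pair has $(AB)_{jl}=1$. For a pair that is never deleted, $i\notin\Lambda_{jl}$ implies $A_{ji}\wedge B_{il}=0$. So the formulas are correct. Each entry belongs to exactly one round and is read at most once.

A $1$ read by Rule 1 is the later-read end of at least $t$ edges that are deleted in this round. Over all rounds there are thus at most $(n+1)^2/t$ such ones.

Let a $1$ read by Rule 2 send a token to each of its unread neighbours, of which there are at least $t^2$. At that moment Rule 1 does not apply, so each recipient has fewer than $t$ neighbours read as $1$, and hence fewer than $t$ earlier tokens from this round. So each of the $2(n+1)$ vertices receives at most $t$ tokens per round. It follows that Rule 2 sees at most $2(n+1)/t$ ones per round.

Entries that were read do not occur in the output. An entry left unread has, at the end of its round, fewer than $t$ neighbours read as $1$ and fewer than $t^2$ unread neighbours. It therefore occurs fewer than $t+t^2\le2t^2$ times. \qed
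\end{proof}

A procedure that sees few ones can be run quickly on a quantum computer, by searching for the next $1$. This idea is used by Lin and Lin \cite{ll2016}; we need a version in which the entries have different costs. From now on, each application of (F1) is repeated $O(\log n)$ times, to make its error at most $n^{-4}$.

\begin{lemma}\label{lem:product}
Let $A$ and $B$ have descriptions of total weight $W\le n^{O(1)}$, and let $1\le t\le n^2$. Then a description of $AB$ of weight $O(t^2W)$ can be found with $\tilde O(n\sqrt{W/t})$ queries, using $O(n^2\log n)$ formula evaluations.
\end{lemma}
\begin{proof}
We run Algorithm \ref{alg:shorten} and substitute the given descriptions into its output. By Lemma \ref{lem:shorten} the weight is at most $2t^2W+(n+1)^2=O(t^2W)$.

The run is divided into phases. At the start of a phase we list, without queries, the entries that would be read if all further answers were $0$. The actual run follows this list up to its first $1$, and the phase ends there. If the list has no $1$, the phase ends the run. Let $W'$ be the total number of leaves in the formulas of the entries read in this phase.

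For $b=1,2,4,\ldots$ evaluate the OR of the longest prefix of the list that has at most $b$ leaves. Stop when the OR is true or the prefix is the whole list; at that point $b<2W'$. If the OR is true, binary search within the prefix finds the first $1$. The phase thus uses $O(\log n)$ evaluations and $\tilde O(\sqrt{W'})$ queries.

By Lemma \ref{lem:shorten} there are $O(n^2/t)$ phases, and their values $W'$ sum to at most $W$. The Cauchy--Schwarz inequality gives the stated bound. \qed
\end{proof}

Put $\kappa=\lceil\log_2r\rceil$ and $\eta=1/(2\cdot3^\kappa)$. Algorithm \ref{alg:main} first computes descriptions of $R^2,\ldots,R^{2^\kappa}$ and then applies Lemma \ref{lem:z}.

\begin{algorithm}
\caption{Solving the sum of $\Gamma$ and a Nim heap of size $m$}\label{alg:main}
\begin{algorithmic}
\For{$h=0,\ldots,\kappa-1$}
  \For{$s=2^h+1,\ldots,2^{h+1}$}
    \State describe $R^s=R^{\lceil s/2\rceil}R^{\lfloor s/2\rfloor}$ by Lemma \ref{lem:product} with $t=\lceil n^{2\eta3^h}\rceil$
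  \EndFor
\EndFor
\For{$j=0,\ldots,n$}
  \State $\mu\gets$ the largest $a\le j$ such that $\bigwedge_{b<a}\bigvee_{l<j,\,z(l)=b}R^r_{jl}$ \Comment{binary search}
  \State $z(j)\gets\infty$ if $\bigvee_{l<j,\,z(l)\le\mu}R^{r-1}_{jl}$, and $z(j)\gets\mu$ otherwise
\EndFor
\If{$z(n)=m$} \Return $0$ \EndIf
\State $s\gets$ the least $s\in\{1,\ldots,r\}$ such that $\bigvee_{z(l)=m}R^s_{nl}\ \vee\ \bigvee_{z(l)<m}R^{s-1}_{nl}$
\State \Return $k-s$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For every fixed $k\ge2$ and every $m$, Algorithm \ref{alg:main} solves the sum of $\Gamma$ and a Nim heap of size $m$ with $\tilde O(n^{2-\eta})$ queries and error probability $O(1/n)$. In particular, $\tilde O(n^{11/6})$ queries suffice for three players.
\end{theorem}
\begin{proof}
There are $O(n^2\log n)$ formula evaluations, so all are correct with probability $1-O(1/n)$. We assume that they are, and abort any run that exceeds the query bound derived below. The values $z(j)$ are correct by Lemma \ref{lem:z}. The last formula expresses $d(n,m)\le s$, so the output is correct by Lemma \ref{lem:dist}.

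We show by induction that, after $h$ iterations of the first loop, all descriptions have weight $O(n^{2+2\eta(3^h-1)})$. This is true for $h=0$. In the next iteration $t=\Theta(n^{2\eta3^h})$. By Lemma \ref{lem:product}, each of its constantly many products costs
$$\tilde O\Big(n\sqrt{n^{2+2\eta(3^h-1)-2\eta3^h}}\Big)=\tilde O(n^{2-\eta})$$
queries. The exponent of the weight grows by $4\eta3^h$, to $2+2\eta(3^{h+1}-1)$, as required. Since $2\eta3^\kappa=1$, the final weights are $O(n^{3-2\eta})$.

Let $W_j$ be the number of leaves in row $j$ of the descriptions of $R^r$ and $R^{r-1}$. Each formula used to find $z(j)$ contains each entry of these rows at most once. An empty OR is false and is simplified away. Hence the second loop costs
$$\tilde O\Big(\sum_j\sqrt{W_j}\Big)=\tilde O\Big(\sqrt{n\cdot n^{3-2\eta}}\Big)=\tilde O(n^{2-\eta})$$
queries. The last step evaluates at most $r$ formulas with $O(n^3)$ leaves and costs $\tilde O(n^{3/2})$. \qed
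\end{proof}

\paragraph{Two players.}
For $k=2$ the first loop is empty, $\eta=1/2$, and $z$ is the Sprague--Grundy function of $\Gamma$. By \cite{s1935,g1939}, $z(n)$ determines the outcome of $\Gamma+H$ for every known $H$. So $\tilde O(n^{3/2})$ queries suffice next to any number of Nim heaps. The lower bound of \cite{s2026} applies with all heaps empty.

\section{Games with Two Nim Heaps}\label{sec:two}

Next to one heap, the set $P(u)$ has at most one element. Next to two heaps it can be an arbitrary subset of an antidiagonal, so one gate can process $\Omega(n)$ bits at once. In this section $k\ge3$.

\subsection{Layered Side Games}

Let $N\ge1$. We call a shallow side game \emph{$N$-layered} if its positions are split into levels $D_0,\ldots,D_M$, with $M\le3N$, so that the following conditions hold.
\begin{enumerate}
\item Every move lowers the level, and every position of level $s>0$ has a move to level $s-1$.
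\item The level $D_M$ consists of the starting position $\top$ alone, and every position is reachable from $\top$.
\item For some $L$ with $N<L<M$ we have $D_L=\{\ell_0,\ldots,\ell_N\}$. For $0\le t\le N$, the position $\ell_a$ has a move to level $t$ iff $a\le t$.
\end{enumerate}

Two Nim heaps of sizes $N$ and $2N$ are $N$-layered. The level is the total number of stones, $L=2N$, $M=3N$, and $\ell_a=(a,2N-a)$. The moves from $\ell_a$ reach exactly the levels $a,\ldots,2N-1$.

A Subtraction game with $2N+2$ stones can be $N$-layered too. Let positions $0,\ldots,N$ form a Nim heap, with position $s$ on level $s$. On level $N+1$ put $\ell_0,\ldots,\ell_N$, where $\ell_a$ has moves to $a,\ldots,N$. On level $N+2$ put $\top$, with moves to all other positions. This game is shallow because each $\ell_a$ has a move to $N$.

\subsection{Quantum Query Complexity}

The position $0$ is no longer an anchor, so we first construct one.

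\begin{lemma}\label{lem:ladder}
Let $H$ be $N$-layered. With $O(N)$ positions one can build $Z_0,\ldots,Z_M$ such that $P(Z_s)=D_s$, and an anchor $c$ with $P(c)=\emptyset$.
\end{lemma}
\begin{proof}
Note that every position of level greater than $s$ reaches $D_s$ in at most $2\le r$ moves. So a position $Z_0$ without moves has $P(Z_0)=D_0$.

Given $Z_0,\ldots,Z_{s-1}$, add a path $Z_s=v_r\to\cdots\to v_1$, with moves from $v_1$ to $Z_0,\ldots,Z_{s-1}$. Let $i<r$ and let $y$ have level at most $s$. From $(v_i,y)$ one reaches a losing position in at most $i+1\le r$ moves: lower the level to $s-1$ if necessary, and go to the matching $Z_{s'}$. So $(v_i,y)$ is not losing. We now distinguish three cases for $y\in D_{s'}$.
\begin{itemize}
\item If $s'<s$, then $(Z_s,y)$ reaches the losing position $(Z_{s'},y)$ in $r$ moves and is not losing.
\item If $s'=s$, then each position reachable from $(Z_s,y)$ in $1$ to $r$ moves is either one just shown not to be losing, or $(Z_{s''},y)$ with $s''<s$, which is not losing either. Hence $(Z_s,y)$ is losing.
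\item If $s'>s$, then $y$ reaches $D_s$ in at most two moves, and $(Z_s,y)$ is not losing.
\end{itemize}
Finally, give $c$ moves to $Z_0,\ldots,Z_M$. Every $(c,y)$ has a losing option, so $P(c)=\emptyset$ and $\bar P(c)=Y$. \qed
\end{proof}

\begin{theorem}\label{th:two}
Let $k\ge3$ be fixed. Let $H$ be either two Nim heaps of suitable sizes at most $n$, or a suitable known Subtraction game with at most $n$ stones. Then solving $\Gamma+H$ has quantum query complexity $\Theta(n^2)$. The lower bound holds for every error probability below $1/2$, even for deciding whether the starting position is losing.
\end{theorem}
\begin{proof}
The upper bound is obtained by reading $\Gamma$. For the lower bound let $H$ be $N$-layered. We build a game with $O(N)$ positions that computes the parity of $N^2$ of its bits $x_{ja}$, $1\le j,a\le N$. We start with the positions of Lemma \ref{lem:ladder} and use Lemma \ref{lem:gate} throughout.

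\emph{Operations within a level.} Let $\NOR_s(U)$ be the gate over a collector of $U\cup\{Z_{s'}:s'\ne s\}$. No two positions of a level are comparable, so
$$P(\NOR_s(U))=D_s\setminus\bigcup_{u\in U}P(u).$$
Thus complement, intersection and symmetric difference of subsets of $D_s$ each take $O(1)$ new positions.

\emph{Singletons.} For $0\le t\le N$ let $Z'_t=\NOR_t(\emptyset)$. By the third part of Lemma \ref{lem:gate}, $\bar P(Z'_t)\cap D_L=\{\ell_a:a\le t\}$. So the gate over $Z'_t$ and a collector of $\{Z_s:s\ne L\}$ has $P=\{\ell_a:a>t\}$. Taking differences of consecutive sets, we obtain positions $E_1,\ldots,E_N$ with $P(E_a)=\{\ell_a\}$.

\emph{The input.} For $j=1,\ldots,N$ put $u_j=\NOR_L(\{E_a:x_{ja}=1\})$. Each $x_{ja}$ is one bit of $\Gamma$, namely the move from the collector of $u_j$ to $E_a$. All other bits of $\Gamma$ are fixed. For $a\ge1$ we have $\ell_a\notin P(u_j)$ iff $x_{ja}=1$. With $N$ complements and $N-1$ symmetric differences we obtain a position $u$ such that, for $1\le a\le N$,
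$$\ell_a\in P(u)\iff x_{1a}\oplus\cdots\oplus x_{Na}=1.$$

\emph{Moving the bits to the top level.} For each $a=1,\ldots,N$ build a position $u'_a$ with $P(u'_a)=D_L\setminus(P(u)\cap\{\ell_a\})$. Let $f_a$ be the gate over a collector of $\{u'_a\}\cup\{Z_s:s\notin\{L,M\}\}$. Then
$$P(f_a)=\min\big((P(u)\cap\{\ell_a\})\cup\{\top\}\big).$$
Since $\ell_a<\top$, we have $\top\in P(f_a)$ iff $\ell_a\notin P(u)$. So $\NOR_M(\{f_a\})$ has $P=\{\top\}$ if $x_{1a}\oplus\cdots\oplus x_{Na}=1$, and $P=\emptyset$ otherwise. The symmetric difference of these $N$ sets gives the starting position $n$, and
$$(n,\top)\text{ is losing}\iff\bigoplus_{j,a}x_{ja}=1.$$

The construction has $O(N)$ positions, so we may take $N=\Omega(n)$ with $2N+2\le n$. By (F3), at least $N^2/2$ queries are required. \qed
\end{proof}

The same bound holds for more than two Nim heaps, since the additional ones may be empty.

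\section{Conclusion}

Taken alone, two-player and multiplayer Subtraction games obey the same known query bounds. Sums separate them. With two players the quantum advantage is kept next to any number of Nim heaps. With any fixed larger number of players, in the worst case, one Nim heap reduces the advantage to a smaller polynomial one, and a second reduces it to a constant factor.

The main question we leave open is the exponent for one heap and dense games. For three players it lies between $7/4$ and $11/6$, and we do not know whether it tends to $2$ as $k$ grows. We have counted queries only and make no claim about the running time of Algorithm \ref{alg:main}. Our proofs also rely on the ranking of players through Lemma \ref{lem:dist}, and it would be interesting to know whether any other payoff rule keeps a quantum advantage next to two heaps.

\end{document}
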